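# A short proof for closeness testing from distributed measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A center holds $m$ samples from an unknown distribution $q$ on $k$ elements. Each of $n$ players holds one sample from an unknown distribution $p$ and may send the center $\ell$ bits. Canonne and Singh (2026) bounded the number of players needed to decide whether $p$ and $q$ are equal or far apart, for every amount of shared randomness. Their proof chains four earlier algorithms and then optimizes case by case. We give a short, self-contained proof of their bound, with the same seed length. Our center computes one statistic from five vectors of counts and never simulates a sample from $p$. The only tail bounds used are those of Markov, Chebyshev and Hoeffding, and one choice of parameters covers all regimes. We also correct one entry in their table of rates.

## 1. Introduction

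The developers of a phone keyboard have a corpus of $m$ words and want to know whether it still reflects what people type. Many phones are available, but each can spare only a few bits, too few to name a word. One solution is to combine the messages of many phones into an exact sample, repeat, and run a standard two-sample test. Canonne and Singh (2026) follow this plan, after first shrinking the vocabulary with a shared random hash function.

Exact samples are more than such a test needs, since its analysis uses only a few moments of the counts. This suggests the following question:

> Can the same guarantees be proved directly, from the counts that the phones' messages already provide?

We show that they can.

**The formal setting.** Let $p,q$ be unknown distributions on $[k]=\{1,\dots,k\}$, let $\varepsilon\in(0,1]$, and let $1\le\ell\le\log_2k$ be an integer. The center has $m$ samples from $q$, and each of $n$ players has one sample from $p$. Everyone sees a uniformly random *seed* of at most $s$ bits. The samples and the seed are mutually independent.

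Each player sends one $\ell$-bit message, which may depend on its index, its sample and the seed. The center then accepts or rejects. A protocol is *valid* if it accepts with probability at least $9/10$ when $p=q$, and rejects with probability at least $9/10$ when $\mathrm{TV}(p,q)=\frac12\|p-q\|_1\ge\varepsilon$.

### 1.1. Our results

Throughout, put
$$K=k/\varepsilon^2,\qquad L=2^\ell .$$
Two known rates serve as benchmarks. With unrestricted messages and $m=\Omega(K^{2/3}\vee K/\sqrt k)$, the optimal number of players is $\Theta(K/\sqrt{k\wedge m})$ (Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). With $\ell$-bit messages, an unlimited seed and $q$ known, it is $\Theta(K/\sqrt L)$ (Acharya et al., 2020a,b).

The following is the general theorem of Canonne and Singh (their Theorem 9), written as one formula.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $m\ge C\sqrt k/\varepsilon^2$ and $s\in[0,\infty]$, and put*
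$$D=\frac{k}{2^s}\vee L\vee\frac{K^2}{m^2}.$$
*Then there is a valid protocol that uses at most $\log_2(k/D)\le s$ shared random bits, no private randomness, and*
$$n=O\left(\frac DL\left(\frac{K}{\sqrt{D\wedge m}}\vee\frac{K^2}{m^2}\right)\right)\tag{1}$$
*players.*

Taking $s=\infty$ gives their main table of rates (their Theorem 7). Write $s_{\rm part}=\log_2(m^2\varepsilon^4/k)$ and $s_{\rm full}=\log_2(k/2^\ell)$.

**Corollary 2.** *For $m\ge C\sqrt k/\varepsilon^2$, there is a valid protocol with the following number of players, up to a constant factor, and at most the following number of shared bits.*

| | $m<K^{2/3}$ | $m\ge K^{2/3}$ | shared bits |
|---|---|---|---|
| $m<K/\sqrt L$ | $\dfrac{k^4}{\varepsilon^8m^42^\ell}$ | $\dfrac{k^2}{\varepsilon^4m2^\ell}$ | $s_{\rm part}$ |
| $m\ge K/\sqrt L$ | $\dfrac{k^2}{\varepsilon^4m^2}$ | $\dfrac{k}{\varepsilon^2\sqrt{2^\ell\wedge m}}$ | $s_{\rm full}$ |

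This agrees with their table except when $K^{2/3}\le m<L$, where that table prints $K/\sqrt L$ and we have $K/\sqrt m$. The printed entry is a slip: their own Theorem 9 and Equation (14) give $K/\sqrt m$ in this range, and the first benchmark shows that no protocol does better. For example, take $L=k$, $m=k^{3/4}$ and $\varepsilon$ a small constant. The printed entry is $O(k^{1/2})$, whereas $\Omega(k^{5/8})$ players are necessary.

**Possible extensions and future directions.** We do not address the conjecture of Canonne and Singh that these rates are always optimal, and we make no attempt to optimize constants. Our protocol uses a fixed list of hash functions obtained by the probabilistic method. An explicit list works if the seed may be longer by a constant factor (Remark 8). It would be interesting to remove this factor.

### 1.2. Overview of our techniques

The original proof imports domain compression, distributed simulation, domain expansion and an $\ell_2$ closeness tester. It also uses Poissonization and a way of amplifying the success probability without fresh shared bits. We keep the idea of compressing the domain, but use none of these results. The proof has three steps.

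1. **Test from counts.** We analyze a weighted inner product of two independent estimates of $p-q$. The weights damp the frequent symbols and may come from either distribution. The analysis needs only binomial marginals and one variance inequality. It replaces domain expansion, the $\ell_2$ tester and Poissonization.

2. **Collect the counts.** Each player watches $L-1$ symbols and reports its sample if it is one of them. The resulting counts are generally not multinomial, but they have both properties that the test needs. Distributed simulation is therefore unnecessary.

3. **Hash with few bits.** We need $O(b)$ hash functions on $b$ symbols such that, for every vector, most of them do not shrink it too much. A union bound handles the $e^{O(b)}$ vectors of a grid. We pass from an arbitrary vector to the grid by sampling its coordinates. Every hash function maps basis vectors to basis vectors, so the sampling error is easy to bound after hashing. The success probability is high enough that no amplification is needed.

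The regimes of Corollary 2 appear only when (1) is expanded at the end.

### 1.3. Related work

The theorem is due to Canonne and Singh (2026), and theirs is the only earlier proof we know. The individual devices below have precedents. Our contribution is to combine them so that the reduction to exact samples disappears and every remaining step has an elementary proof.

Damping frequent symbols with a preliminary sample is the flattening idea of Diakonikolas and Kane (2016), who combine it with the $\ell_2$ tester of Chan et al. (2014). Neykov et al. (2021) express flattening through weights, and Kim et al. (2022) use such weights for two samples of unequal size. Products of two independent differences, weighted using a third sample, appear in Lam-Weil et al. (2022). Lemma 4 is a variant of these tests under weaker assumptions on the counts.

Assigning groups of players to parts of the domain is standard in distributed estimation (Han et al., 2018). It is also the starting point of distributed simulation (Acharya et al., 2020a).

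Lemma 7 is a form of the domain compression theorem of Acharya et al. (2020b), from whom we take the idea of reusing one seed on all blocks. Their proof goes through a spectral estimate for random matrices. Ours combines the usual second-moment calculation for hashing (see Thorup and Zhang, 2004), the subsampling of seeds of Newman (1991), and Maurey's empirical method (Pisier, 1981). Canonne and Nimitt (2026) use four-wise independence to save shared randomness in Gaussian mean testing, as we do in Remark 8.

## 2. Preliminaries

The symbols $\vee$ and $\wedge$ stand for maximum and minimum, and all implied constants are absolute. For a map $h\colon[b]\to[T]$ and $x\in\mathbb R^b$, define $hx\in\mathbb R^T$ by
$$(hx)_j=\sum_{i:\,h(i)=j}x_i .$$
This is linear in $x$. Applying $h$ to a sample from $p$ gives a sample from $hp$.

We use Hoeffding's inequality in the following form: the average of $N$ independent $\{0,1\}$-valued variables exceeds its expectation by $\eta>0$ or more with probability at most $e^{-2N\eta^2}$.

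**Definition 3.** Let $r$ be a distribution on $[d]$ and let $a\ge1$ be an integer. A random vector $X\in\mathbb R^d$ is an *$a$-histogram of $r$* if $aX_j\sim\mathrm{Bin}(a,r_j)$ for each $j$, and
$$\operatorname{Var}\Big(\sum_jf_jX_j\Big)\le\frac1a\sum_jf_j^2r_j\qquad\text{for all }f\in\mathbb R^d.\tag{2}$$

The empirical distribution of $a$ independent samples from $r$ is an example. Indeed, $\sum_jf_jX_j$ is then an average of $a$ independent variables, each with second moment $\sum_jf_j^2r_j$.

### 2.1. Closeness testing from histograms

**Lemma 4.** *There is an absolute constant $c\ge1$ such that the following holds. Let $p,q$ be distributions on $[d]$, let $\gamma\in(0,1]$, and let $t,a$ be integers with*
$$1\le t\le d,\qquad a\ge\frac{c\,d}{\gamma^2\sqrt t}.$$
*Let $X,X'$ be $a$-histograms of $p$, let $Y,Y'$ be $a$-histograms of $q$, and let $F$ be a $t$-histogram of some $r\in\{p,q\}$, all five independent. Put*
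$$Z=\sum_{j=1}^d\frac{(X_j-Y_j)(X'_j-Y'_j)}{1+tF_j},\qquad\tau=\frac{\gamma^2}{200d}.\tag{3}$$
*If $p=q$, then $\Pr[Z<\tau/2]\ge0.96$. If $\|p-q\|_1\ge\gamma$, then $\Pr[Z\ge\tau/2]\ge0.96$.*

**Proof.** Write $\delta=p-q$ and $w_j=1/(1+tF_j)\le1$.

*The weights.* Since $\frac1{i+1}\binom ti=\frac1{t+1}\binom{t+1}{i+1}$,
$$r_j\,\mathbb Ew_j=\frac1{t+1}\sum_{i=0}^t\binom{t+1}{i+1}r_j^{i+1}(1-r_j)^{t-i}\le\frac1t .$$
Hence $\mathbb E\sum_jw_jr_j^2\le1/t$. Also $\mathbb E\sum_j1/w_j=d+t\le2d$. By Markov's inequality, with probability at least $0.98$,
$$\sum_jw_jr_j^2\le\frac{100}t\qquad\text{and}\qquad\sum_j\frac1{w_j}\le200d.\tag{4}$$
From now on, condition on any $F$ satisfying (4).

*The mean.* Let $\mu=\mathbb EZ=\sum_jw_j\delta_j^2$. If $p=q$, then $\mu=0$. If $\|\delta\|_1\ge\gamma$, then Cauchy–Schwarz gives
$$\mu\ge\frac{\|\delta\|_1^2}{\sum_j1/w_j}\ge\tau .$$
So in both cases it suffices to show that $\Pr[|Z-\mu|\ge M/2]\le0.02$, where $M=\mu\vee\tau$.

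*The variance.* Put $U=X-Y$, $U'=X'-Y'$ and $v_j=(p_j+q_j)/a$. By (2), both $\sum_jf_jU_j$ and $\sum_jf_jU'_j$ have variance at most $\sum_jf_j^2v_j$. In particular, $\mathbb E[(U'_j)^2]\le v_j+\delta_j^2$. With $\nu=(\sum_jw_j^2v_j^2)^{1/2}$, the law of total variance gives
$$\operatorname{Var}Z=\mathbb E\operatorname{Var}(Z\mid U')+\operatorname{Var}\Big(\sum_jw_j\delta_jU'_j\Big)\le\sum_jw_j^2v_j(v_j+2\delta_j^2)\le\nu^2+2\nu\mu,$$
where the last step uses $w_jv_j\le\nu$.

Now $p_j+q_j\le2r_j+|\delta_j|$ and $w_j^2\le w_j$. The hypotheses give $1/a\le200\tau\sqrt t/c$ and $\tau t\le1$. By the triangle inequality and (4),
$$\nu\le\frac1a\Big(\frac{20}{\sqrt t}+\sqrt\mu\Big)\le\frac{200}c\big(20\tau+\sqrt{\tau\mu}\big)\le\frac{4200}cM .$$
Choose $c=4200\cdot500$, so that $\nu\le M/500$. Chebyshev's inequality then gives
$$\Pr[|Z-\mu|\ge M/2]\le4(\nu^2+2\nu\mu)/M^2<0.02.\qquad\blacksquare$$

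## 3. The main algorithm

To apply Lemma 4, the center needs histograms of the players' distribution. We first show how to collect them, and then how to make them cheaper by shrinking the domain.

**(i) Distributed counting.**

**Lemma 5.** *Suppose that $a\lceil d/(L-1)\rceil$ players each hold an independent sample from a distribution $r$ on $[d]$. Then deterministic $\ell$-bit messages suffice for the center to obtain an $a$-histogram of $r$.*

**Proof.** Split $[d]$ into $\lceil d/(L-1)\rceil$ parts of size at most $L-1$, and assign $a$ players to each part. A player reports its sample if the sample lies in its part, and sends a blank otherwise. It thus has at most $L$ possible messages.

Let $aX_j$ be the number of reports of $j$, which has law $\mathrm{Bin}(a,r_j)$. The variable $a\sum_jf_jX_j$ is a sum of independent terms, one per player. The term of a player assigned to part $P$ has second moment $\sum_{j\in P}f_j^2r_j$. The variance of the sum is therefore at most $a\sum_jf_j^2r_j$, which is (2). $\blacksquare$

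**(ii) Hashing with a short seed.** Fix $T=2^{10}$.

**Lemma 6.** *For every integer $b\ge1$, there is a list of $2^{16}b$ maps $h\colon[b]\to[T]$ such that, for every $x\in\mathbb R^b$, at least $97\%$ of the listed maps satisfy*
$$\|hx\|_1\ge\frac{\|x\|_1}{4\sqrt b}.\tag{5}$$

**Proof.** *One vector.* Fix $y\ne0$ and let $h$ be a uniformly random map. Then
$$\|hy\|_2^2=\|y\|_2^2+2\sum_{i<j}y_iy_j\mathbf 1\{h(i)=h(j)\}.$$
The indicators are pairwise independent with mean $1/T$, and $2\sum_{i<j}y_iy_j\ge-\|y\|_2^2$. So $\|hy\|_2^2$ has mean at least $(1-1/T)\|y\|_2^2$ and variance at most $2\|y\|_2^4/T$. By Chebyshev's inequality,
$$\Pr\big[\|hy\|_2<\tfrac12\|y\|_2\big]\le8/T<0.01.\tag{6}$$

*A grid.* Let $R=1600b$ and $G=\{y\in R^{-1}\mathbb Z^b:\|y\|_1=1\}$. Counting signs and absolute values gives
$$|G|\le2^b\binom{R+b}b\le(3202e)^b\le e^{10b}.$$
Draw $N=2^{16}b$ independent uniformly random maps. For a given $y\in G$, by Hoeffding's inequality, the event in (6) occurs for more than $2\%$ of them with probability at most $e^{-2N/10^4}\le e^{-13b}$. Hence, with probability at least $1-e^{-3b}$, for every $y\in G$ at least $98\%$ of the maps satisfy
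$$\|hy\|_2\ge\tfrac12\|y\|_2\ge\frac1{2\sqrt b}.$$
Fix a list with this property.

*All vectors.* By scaling, assume $\|x\|_1=1$. Let $y$ be the average of $R$ independent random vectors, each equal to $\operatorname{sign}(x_i)e_i$ with probability $|x_i|$, where $e_i$ is the $i$th standard basis vector. No cancellation occurs, so $y\in G$.

For every map $h$, the vector $hy$ is an average of $R$ independent Euclidean unit vectors with mean $hx$. Thus $\mathbb E\|hy-hx\|_2^2\le1/R$. We can therefore fix an outcome $y$ for which the average of $\|hy-hx\|_2^2$ over the list is at most $1/R$. By Markov's inequality, at least $99\%$ of the maps satisfy $\|hy-hx\|_2\le10/\sqrt R=1/(4\sqrt b)$. So at least $97\%$ satisfy
$$\|hx\|_1\ge\|hx\|_2\ge\frac1{2\sqrt b}-\frac1{4\sqrt b}=\frac1{4\sqrt b}.\qquad\blacksquare$$

**Lemma 7.** *Let $b\le k$ be a power of two and let $d=T\lceil k/b\rceil$. There is a random map $H\colon[k]\to[d]$, determined by $\log_2b+16$ uniform bits (and by none if $b=1$), such that for every $\delta\in\mathbb R^k$,*
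$$\Pr\Big[\|H\delta\|_1\ge\frac{\|\delta\|_1}{8\sqrt b}\Big]\ge0.94 .$$

**Proof.** Split $[k]$ into $\lceil k/b\rceil$ blocks of size $b$, padding the last block with zero coordinates. Pick one $h$ uniformly from the list of Lemma 6. Let $H$ send the $i$th element of block $B$ to the pair $(B,h(i))$. Then $\|H\delta\|_1=\sum_B\|h\delta_B\|_1$, where $\delta_B$ is the restriction of $\delta$ to $B$.

The blocks for which $\delta_B$ violates (5) have expected total $\ell_1$ mass at most $0.03\|\delta\|_1$. By Markov's inequality, with probability at least $0.94$ the other blocks have mass at least $\|\delta\|_1/2$. Summing (5) over those blocks gives the claim. If $b=1$, any fixed $h$ makes $H$ injective, so no random bits are needed. $\blacksquare$

**Combining hashing and counting.** Let $C=256Tc$, with $c$ from Lemma 4. Let $b$ be the largest power of two not exceeding $1\vee k/(C^2D)$, and set
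$$d=T\Big\lceil\frac kb\Big\rceil,\qquad\gamma=\frac{\varepsilon}{4\sqrt b},\qquad t=\Big\lceil\frac{C^2K^2}{m^2}\Big\rceil\vee\Big(d\wedge\Big\lfloor\frac m2\Big\rfloor\Big),\qquad a=\Big\lceil\frac{CK}{8\sqrt t}\Big\rceil .$$
A larger $t$ allows a smaller $a$. The first term in $t$ makes $a$ small enough for the center's dataset, and the second is what the center can supply by itself.

> **Algorithm 1: Player**
>
> 1. Use the seed to select the map $H$ of Lemma 7, and apply $H$ to the sample.
> 2. Send the message that Lemma 5 prescribes for the hashed sample.

> **Algorithm 2: Center**
>
> 1. Apply $H$ to the $m$ samples from $q$.
> 2. Obtain $a$-histograms $X,X'$ of $Hp$ from two disjoint sets of players.
> 3. Form $a$-histograms $Y,Y'$ of $Hq$ from two disjoint sets of $a$ hashed samples.
> 4. If $t\le m/2$, form a $t$-histogram $F$ of $Hq$ from $t$ further hashed samples. Otherwise, obtain a $t$-histogram $F$ of $Hp$ from a third set of players.
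> 5. Compute $Z$ and $\tau$ as in (3). Reject if and only if $Z\ge\tau/2$.

The role of each player depends only on the parameters, so the protocol is noninteractive.

**Proof of Theorem 1.** *Resources.* The assumption on $m$ says that $C^2K^2/m^2\le k$. In particular, $D\le k$. The choice of $b$ gives $k\wedge C^2D\le k/b\le2C^2D$, and so
$$D\vee\frac{C^2K^2}{m^2}\le\frac kb\le d\le\frac{2Tk}b=O(D).\tag{7}$$
Since $\sqrt t\ge CK/m$ and $m\ge8$, we have $a\le\lceil m/8\rceil\le m/4$. The center therefore uses at most $m$ samples. If $b=1$, no seed is used. Otherwise $b\le k/(C^2D)$, and the seed has $\log_2b+16\le\log_2(k/D)$ bits because $C^2\ge2^{16}$.

*Correctness.* By (7), we have $t\le d$ and $cd/\gamma^2\le32TcK=CK/8$. Given the seed, the five histograms come from disjoint samples and are independent. So Lemma 4 applies to $Hp$ and $Hq$.

If $p=q$, then $Hp=Hq$, and the center accepts with probability at least $0.96$. If $\|p-q\|_1\ge2\varepsilon$, then Lemma 7 gives $\|Hp-Hq\|_1\ge\gamma$ with probability at least $0.94$. The center then rejects with overall probability at least $0.94\cdot0.96>0.9$.

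*Sample complexity.* By Lemma 5, the number of players is at most
$$\Big\lceil\frac d{L-1}\Big\rceil\Big(2a+\Big\lceil\frac{C^2K^2}{m^2}\Big\rceil\Big),$$
since players supply $F$ only when $t>m/2$, and then $t=\lceil C^2K^2/m^2\rceil$. The first factor is $O(D/L)$, by (7) and $D\ge L\ge2$. For the second, we have $t\ge(D\wedge m)/3$ and $K/\sqrt{D\wedge m}\ge1$. It is therefore $O(K/\sqrt{D\wedge m}+K^2/m^2)$, which proves (1). $\blacksquare$

**Remark 8 (efficiency).** The list of Lemma 6 is a fixed part of the protocol and works for all $p,q$ at once. It is a table with $O(b^2)$ entries, and a random table is suitable with probability at least $1-e^{-3b}$. Given the table, a player performs $O(1)$ lookups and arithmetic operations, and the center performs $O(n+m+k)$.

If a longer seed is allowed, the table can be dropped. The proof of (6) uses only four-wise independence, and (6) already gives (5) with probability $0.99$ for each $x$. We may thus take $h$ to be a random polynomial of degree at most three over the field with $b\vee T$ elements, truncated to ten bits. This gives a fully explicit protocol with the same number of players and a seed of $4\log_2(b\vee T)$ bits.

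## Appendix A. Deferred proofs

It remains to expand (1). Note that $K/\sqrt m$ is the geometric mean of $m$ and $K^2/m^2$, and that $m\ge K^2/m^2$ exactly when $m\ge K^{2/3}$. Also $K/\sqrt D\le m$, by the definition of $D$. Hence (1) reads
$$n=\begin{cases}O\left(\dfrac DL\cdot\dfrac{K}{\sqrt{D\wedge m}}\right)&\text{if }m\ge K^{2/3},\\[3mm]O\left(\dfrac DL\cdot\dfrac{K^2}{m^2}\right)&\text{if }m<K^{2/3}.\end{cases}\tag{8}$$

**Proof of Corollary 2.** Take $s=\infty$. If $m\ge K/\sqrt L$, then $D=L$ and $\log_2(k/D)=s_{\rm full}$, and (8) is the second row of the table. If $m<K/\sqrt L$, then $D=K^2/m^2$ and $\log_2(k/D)=s_{\rm part}$. In this case $D\le m$ whenever $m\ge K^{2/3}$, so (8) is the first row. $\blacksquare$

**A prescribed seed length.** For $0\le s\le s_{\rm part}\wedge s_{\rm full}$, we have $D=k/2^s$. The two cases of (8) become
$$O\left(\frac{k^{3/2}}{\varepsilon^22^\ell2^{s/2}}\left(\sqrt{\frac k{m2^s}}\vee1\right)\right)\qquad\text{and}\qquad O\left(\frac{k^3}{\varepsilon^4m^22^{\ell+s}}\right).$$
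These are the bounds of Theorem 9 of Canonne and Singh (2026), over its whole range of $s$.
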